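# Jump-preserving regression from few local fits: how many are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct jump-preserving smoother computes a few linear fits at each point and combines them nonlinearly, without first locating the jumps. We determine how accurate such a method can be when its weights and its combination rule are arbitrary. The setting is Gaussian white noise of level $n^{-1/2}$ in dimension $p$. The regression function is twice differentiable on both sides of a single edge, the edge is a twice differentiable graph, and the jump size is bounded away from zero. For curves, the best maximal risks with one, two and three fits chosen in advance are of order $n^{-1/2}$, $n^{-2/3}$ and $n^{-4/5}$. For images, any fixed and sufficiently large number of such fits gives the order $(n\log n)^{-1/2}$, whereas the minimax rate is $n^{-2/3}$. For $p\ge2$ the minimax rate is attainable if and only if their number is at least of order $n^{(p-1)/(p+1)}$. When fits may be steered by earlier fits at the same point, we find the risk of $r$ rounds of $k$ fits up to a logarithmic factor, for $p\ge2$, all $r$ and all $k$ above a constant. With such a $k$ fixed, $\log\log n/\log(p+2)+O(1)$ rounds are necessary and sufficient for the minimax rate. Finally, in regression with a uniform random design, Gaussian errors and $p\ge 2$, residual sums of squares or any other sums stored in $O(\log n)$ bits do not improve the exponent attainable in a fixed number of rounds.

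KEY WORDS: Direct method, Edge-preserving smoothing, Filter bank, Local linear fit, Minimax rate, Steering.

## 1 Introduction

A discontinuous regression function can be estimated *indirectly*, by locating the jumps and then smoothing between them, as in Müller (1992). It can also be estimated *directly*, by computing several local fits at every point and letting the data decide among them. Gijbels, Lambert and Qiu (2004) developed a direct method based on a left, a right and a two-sided local linear fit. They aimed at the smoothness of a conventional estimate together with sharp jumps, and they noted that the two approaches had not been thoroughly compared. Behind their proposal lies a question about the direct approach as a whole. Can a few local fits per point be as accurate as any estimator, or is some compromise unavoidable?

Many procedures are built in this way. For curves they include those of McDonald and Owen (1986) and Qiu (2003). For images, Nagao and Matsuyama (1979) and Yin, Gong and Qiu (2019) choose among a fixed set of one-sided windows. Gijbels, Lambert and Qiu (2006) first estimate a gradient and then use it to split the window, so that their second set of fits is *steered* by the first.

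This paper answers the question for all methods that use $r$ rounds of $k$ linear fits per point. Nothing is assumed about the shape, support or smoothness of the weights, or about the way in which the fits are combined. For curves, three fixed fits attain the minimax rate and two do not. For surfaces, no bounded $k$ and $r$ attain it. On the class of functions described in Section 2.1, the best risk in dimension $p\ge2$, for $k$ above a constant, is

$$
n^{-\frac{2}{p+1}}+\Big(n\,k^{\frac1{p-1}}\Big)^{-\frac{2}{p+1}\left(1-(p+2)^{-r}\right)}
$$

up to a logarithmic factor. The first term is the minimax rate and the second is the price of working directly. For $r=1$ we obtain the exact order.

The minimax theory of edges is due to Korostelev and Tsybakov (1993). For curves with jumps, see Oudshoorn (1998) and Spokoiny (1998). Large directional dictionaries give nearly optimal rates for images (Donoho, 1999; Candès and Donoho, 2004). Suboptimality has been established for particular methods, among them linear and median filters (Arias-Castro and Donoho, 2009) and nonlocal means (Maleki, Narayan and Baraniuk, 2012). See also Arias-Castro, Salmon and Willett (2012).

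The work closest to our upper bounds is Maleki, Narayan and Baraniuk (2013). They showed that an anisotropic nonlocal means estimator with about $n^{1/3}$ orientations is minimax up to logarithms, and they bounded its risk when an approximate orientation is supplied. We know of no earlier lower bound on the number of fits, or of rounds, that holds for arbitrary weights and nonlinearities. Doubly logarithmic numbers of rounds are familiar from adaptive sparse recovery (Indyk, Price and Woodruff, 2011) and batched bandits (Perchet, Rigollet, Chassang and Snowberg, 2016). Our lower bound shares with that literature the idea of revealing one scale per round.

Section 2 gives the model and the estimation procedures. Their rates and the matching lower bounds are stated in Section 3. Section 4 treats residual sums of squares and other nonlinear diagnostics. All proofs are in the Appendix.

## 2 Estimation procedures

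We first define the class of direct methods, and then construct procedures for curves and for surfaces.

### 2.1 Model and direct rules

Let $q=p-1$ and write $z=(u,v)\in\mathbb R^q\times\mathbb R$. For vectors, $|\cdot|$ is the maximum norm. On $S=[-1,2]^p$ we observe

$$
dY(z)=f(z)\,dz+n^{-1/2}\,dW(z), \tag{2.1}
$$

where $dW$ is Gaussian white noise. The risk is $\mathrm{MISE}=E\int_{[0,1]^p}(\widehat f-f)^2$, so the border of $S$ plays no role. Fix $L\ge10$. The class $\mathcal F$ consists of the functions

$$
f(u,v)=f_-(u,v)\,I[v<\gamma(u)]+f_+(u,v)\,I[v\ge\gamma(u)],\qquad |f_+-f_-|\ge1,\quad |f_\pm|\le L,
$$

where $f_-$, $f_+$ and $\gamma$ have continuous partial derivatives of orders one and two bounded by $L$. For $p=1$, the edge $\gamma$ is a real number.

A *fit* is a statistic $\int w\,dY$ with $w\in L_2(S)$. A *$(k,r)$-rule* works at each $x\in[0,1]^p$ in $r$ rounds. In each round it computes at most $k$ fits, whose weights are measurable functions of $x$ and of the values obtained at $x$ in earlier rounds. The estimate $\widehat f(x)$ is any measurable function of $x$ and of all these values. The rule may depend on $n$ and $L$. We study

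$$
R_n(k,r)=\inf_{(k,r)\text{-rules}}\ \sup_{f\in\mathcal F}\ \mathrm{MISE}.
$$

For example, a bank of $k$ filters followed by any pointwise network is a $(k,1)$-rule. So is coefficientwise shrinkage of $O(\log n)$ levels of compactly supported wavelets, with $k=O(\log n)$.

Let $V_j$ be the span of the weights of round $j$ after orthogonalization against the earlier weights, and let $P_{V_j}$ be the projection on it. Round $j$ amounts to observing a vector in $V_j$ which, given the past, is Gaussian with mean $P_{V_j}f$ and covariance $n^{-1}$ times the identity.

Unless stated otherwise, positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $p$ and $L$.

### 2.2 Procedures for curves

Let $T_h(x)$ be the average of the data over $[x-h,x+h]$. With one fit we use $\widehat f_1=T_h$, where $h=n^{-1/2}$. With two fits we take $h=n^{-1/3}$, $g=n^{-2/3}$ and

$$
\widehat f_2=\begin{cases}T_h&\text{if } |T_h-T_g|\le n^{-1/9},\\ T_g&\text{otherwise.}\end{cases}
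$$

With three fits, let $h=n^{-1/5}$. Let $\widehat f_-(x)$ and $\widehat f_+(x)$ be the values at $x$ of the least squares lines on $[x-2h,x-h]$ and $[x+h,x+2h]$. The third fit is

$$
T(x)=\int K_h(z-x)\,dY(z),\qquad K_h(z)=\frac1h\Big(\frac53\Big|\frac zh\Big|^{-1/3}-2\Big)I[|z|\le h]. \tag{2.2}
$$

The estimate $\widehat f_3(x)$ is whichever of $\widehat f_\pm(x)$ is closer to $T(x)$. The singularity of $K_h$ leaves the variance of order $1/(nh)$, but makes $T$ very sensitive to the side on which a nearby jump lies.

### 2.3 A procedure for surfaces

Let $p\ge2$ and move $x$ to the origin. Put $t=\gamma(0)$ and $\theta=\nabla\gamma(0)$. Then $f(0)=f_-(0)$ if $t>0$, and $f(0)=f_+(0)$ otherwise.

Let $h=n^{-1/(p+4)}$. Fit a plane by least squares on each of the two boxes $\{|u|\le h,\ sh\le\pm v\le(s+1)h\}$ and evaluate it at the origin. Call the results $\widehat f_\pm$ when $s=qL$, and $\widetilde f_\pm$ when $s=3qL+1$. The final estimate is $\widehat f_-$ if $t$ is declared positive, and $\widehat f_+$ otherwise. The second pair is only used for calibration, through $\widetilde m=(\widetilde f_++\widetilde f_-)/2$ and $\widetilde d=\widetilde f_+-\widetilde f_-$.

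The sign of $t$ is sought in steps. A step starts from a slope $b$ believed to be within $a$ of $\theta$. It has a length $\ell$ and a target accuracy $a'\le a/2$. With $\varphi_0=1$ and $\varphi_i(u)=\operatorname{sign}u_i$, it uses the $p$ fits in

$$
Z_i=-\frac{1}{\widetilde d\,(2\ell)^q}\int_{|u|\le\ell,\ |v-b\cdot u|\le(q+2)a\ell}\varphi_i(u)\,(dY-\widetilde m\,dz),\qquad i=0,\dots,q. \tag{2.3}
$$

If $|Z_0|>a'\ell/4$, we declare that $t$ has the sign of $Z_0$ and stop. Otherwise we replace $(b,a)$ by $(b',a')$. Here $b'$ is the point nearest to $b+(2/\ell)(Z_1,\dots,Z_q)$ among the points of $a'\mathbb Z^q$ within $2a$ of $b$.

We start from $b=0$ and $a=L$. Put

$$
\ell_*=n^{-1/(p+1)},\qquad \rho=\frac1{p+2},\qquad \kappa=k^{1/q},
$$

and write $a=K\ell_*y$ and $a'=K\ell_*y'$, where $K\ge L$ is a sufficiently large constant. There are two kinds of step:

$$
\text{short: } y'=y/2,\ \ \ell=\ell_*;\qquad\qquad \text{long: } y'=(y\log y)^\rho,\ \ \ell=\ell_*y'. \tag{2.4}
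$$

Each round consists of $M$ short steps followed by one long step. As soon as $y<4$, or when the rounds are used up, we stop and declare $t$ positive.

After $m$ short steps of a round that began at $(b,a)$, the slope lies in $2^{-m}a\mathbb Z^q$ and within $4a$ of $b$. All fits that the round could need can therefore be computed at its start. Their number is at most

$$
4+p\sum_{m=0}^M(2^{m+3}+1)^q. \tag{2.5}
$$

Let $k_0$ be the value of (2.5) at $M=1$. For $k\ge k_0$ we take the largest $M$ for which (2.5) is at most $k$. Then $c\kappa\le2^M\le\kappa$.

When $r=1$, the long step is replaced by a final test. For $p\ge3$ we declare the sign of $Z_0$, computed with $\ell=\ell_*y^\rho$. For $p=2$ we take $\ell=\ell_*y^{1/8}$ and declare the sign of

$$
Z=-\frac{4}{\widetilde d\,\log y}\int_{\ell_*\le|u|\le\ell,\ |v-bu|\le3a|u|}\frac{dY-\widetilde m\,dz}{|u|}. \tag{2.6}
$$

## 3 Rates of convergence

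For twice differentiable curves without jumps, no estimator has maximal MISE of smaller order than $n^{-4/5}$ (Ibragimov and Has'minskii, 1981). In the presence of a jump, exactly three fixed fits are needed for this rate.

**Theorem 3.1** *Let $p=1$. Then*

$$
R_n(1,1)\asymp n^{-1/2},\qquad R_n(2,1)\asymp n^{-2/3},\qquad R_n(k,1)\asymp n^{-4/5}\quad(k\ge3).
$$

*These rates are attained by $\widehat f_1$, $\widehat f_2$ and $\widehat f_3$.*

For $p\ge2$ define

$$
\delta_n=n^{-2/(p+1)},\quad \alpha_r=\frac{2(1-\rho^r)}{p+1},\quad \psi=(n\kappa)^{-\alpha_r},\quad \Gamma=\max\Big(1,\frac{\psi}{\delta_n}\Big),\quad\lambda=\log(ek\Gamma).
$$

Here $\delta_n=\ell_*^2$ is the minimax rate over all estimators. The next theorem is our main result.

**Theorem 3.2** *Let $p\ge2$. For $n$ sufficiently large, the following hold uniformly in $k\ge k_0$ and $r\ge1$.*

*(i) For $r=1$,*

$$
R_n(k,1)\asymp\begin{cases}\delta_n\Gamma\big/\sqrt{\log(e\Gamma)}&\text{if }p=2,\\ \delta_n\Gamma&\text{if }p\ge3.\end{cases}
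$$

*(ii) For every $r$,*

$$
c\,(\delta_n+\psi/\lambda)\le R_n(k,r)\le C\,(\delta_n+\lambda\psi).
$$

*For $p\ge3$ the lower bound holds without the factor $1/\lambda$.*

*The upper bounds are attained by the procedure of Section 2.3.*

The logarithmic gap in (ii) does not affect the following two thresholds.

**Corollary 3.1** *Let $p\ge2$.*

*(i) $R_n(k_n,1)=O(\delta_n)$ if and only if $\liminf k_n\,n^{-(p-1)/(p+1)}>0$.*

*(ii) For fixed $k\ge k_0$, $R_n(k,r_n)=O(\delta_n)$ if and only if $r_n-\log\log n/\log(p+2)$ is bounded below.*

Here the implied constants may depend on the sequences. In both cases Theorem 3.2 shows that $R_n/\delta_n$ is bounded exactly when $\Gamma$ is. In (i) this means that $n^{1/(p+1)}/\kappa$ is bounded, and in (ii) that $\rho^{r_n}\log n$ is bounded. Table 3.1 illustrates the results for images.

Table 3.1: Best attainable order of the risk for $p=2$.

| Fits per round | Rounds | Risk |
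|---|---|---|
| fixed $k\ge k_0$ | 1 | $(n\log n)^{-1/2}$ |
| fixed $k\ge k_0$ | 2 | $n^{-5/8}$, up to a logarithm |
| fixed $k\ge k_0$ | 3 | $n^{-21/32}$, up to a logarithm |
| fixed $k\ge k_0$ | $\log_4\log n+O(1)$ | $n^{-2/3}$ |
| $k_0\le k\le n^{1/3}$ | 1 | $\{nk\log(en^{1/3}/k)\}^{-1/2}$ |

The lower bounds of Theorem 3.2 use only black and white images, so they hold for every class that contains these images. They do not cover methods that reuse estimates made at other points, such as iterated filters or tuning by global cross-validation.

## 4 Residual sums of squares and other diagnostics

Gijbels, Lambert and Qiu (2004, 2006) choose among their fits by weighted residual mean squares, which are not linear in the data. One might hope that such diagnostics escape Theorem 3.2. To examine this, consider the regression model

$$
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{4.1}
$$

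with $X_i$ uniform on $S$ and $\varepsilon_i\sim N(0,1)$, all independent.

A *$B$-bit sum rule* with $r$ rounds is defined like a $(k,r)$-rule, except that round $j$ returns $\sum_i g_j(X_i,Y_i)$. Here $g_j$ is any measurable function, chosen from $x$ and the earlier totals, with values in a finite abelian group $G_j$. We require $|G_1\times\dots\times G_r|\le2^B$.

A vector of fixed-point accumulators is such a group. Local polynomial fits, their residual mean squares, and local histograms are all functions of sums, so they are covered when the sums are accumulated in this way. Some limit on precision is needed, since a single real sum could encode the sample to any accuracy.

**Theorem 4.1** *Consider model (4.1) with $p\ge2$ and $r$ fixed, and let constants depend also on $r$. For $n$ sufficiently large and $1\le B\le\sqrt n$, every $B$-bit sum rule with $r$ rounds satisfies*

$$
\sup_{f\in\mathcal F}\mathrm{MISE}\ge c\,(nB^2\log n)^{-\alpha_r}.
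$$

*Conversely, some such rule with $B=O(\log n)$ has maximal MISE $O(n^{-\alpha_r}\log n)$.*

For images, take a bounded number of sums of $O(\log n)$ bits each and any deterministic tuning. Up to logarithms, choosing among fixed windows by residual mean squares then cannot beat $n^{-1/2}$. Splitting the window according to an estimated gradient cannot beat $n^{-5/8}$.

## Appendix

We begin with two lemmas for $p\ge2$. The first says that a space of dimension $k$ sees little of a thin strip of unknown slope.

**Lemma A.1** *Let $g(u,v)$ vanish for $|u|>\ell$. Suppose that, for each $u$, $g(u,\cdot)$ is plus or minus the indicator of an interval of length at most $\delta$. For $A>0$ put $g_\theta(u,v)=g(u,v-A\theta\cdot u)$. If $V\subset L_2(\mathbb R^p)$ has dimension at most $k$, then*

$$
\int_{[-1,1]^q}\|P_Vg_\theta\|^2\,d\theta\le C\,\frac{\kappa\,\delta^2\ell^{q-1}}{A}\,\Lambda,
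$$

*where $\Lambda=1$ for $q\ge2$ and $\Lambda=\log\{e+A\ell/(\kappa\delta)\}$ for $q=1$.*

**Proof:** Let a superscript $\circ$ denote the Fourier transform in $v$. Then

$$
g_\theta^\circ(u,\omega)=g^\circ(u,\omega)e^{-iA\omega\theta\cdot u},\qquad |g^\circ(u,\omega)|\le m(\omega):=\min(\delta,2/|\omega|).
$$

Split $g_\theta$ into its low and high frequencies at $|\omega|=\Omega:=\kappa/(A\ell)$. The low part has squared norm at most $C\ell^q\delta^2\Omega$, which is of the required size.

Let $w$ be a unit vector. For fixed $\omega$, Plancherel's identity shows that $\theta\mapsto\int\overline{w^\circ}g_\theta^\circ\,du$ has $L_2$ norm at most $C(A|\omega|)^{-q/2}m(\omega)\|w^\circ(\cdot,\omega)\|$. The Minkowski and Cauchy–Schwarz inequalities in $\omega$ give

$$
\int|\langle w,g_\theta^{\rm high}\rangle|^2d\theta\le CA^{-q}\int_\Omega^\infty\frac{m(\omega)^2}{\omega^q}\,d\omega\le CA^{-q}\delta^2\Omega^{1-q}\Lambda=\frac{C\kappa\,\delta^2\ell^{q-1}\Lambda}{kA}.
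$$

Summing over an orthonormal basis of $V$ completes the proof. □

The second lemma concerns one step of Section 2.3. Put $H=(2qL+1)h$ and $\eta=\ell_*\log n$. Let $\mathcal A$ be the event that $|\widetilde f_\pm-f_\pm(0)|\le\eta$ for both signs. If $|t|\le H$, the boxes of $\widetilde f_\pm$ lie on the correct sides of the edge. Their biases and standard deviations are then $O(h^2)$, and $h^2\le\ell_*$. Hence $P(\mathcal A^c)=O(1/n)$.

Let $[\,\cdot\,]$ denote truncation at $\pm(q+2)a\ell$, and put

$$
\zeta_i=(2\ell)^{-q}\int_{|u|\le\ell}\varphi_i(u)\,[\,t+(\theta-b)\cdot u\,]\,du .
$$

We say that the step *fails* if $|Z_i-\zeta_i|>a'\ell/4$ for some $i$.

**Lemma A.2** *Consider a step (2.4) with $y\ge4$, $a\le L$ and a nonrandom $b$ such that $|\theta-b|\le a$. If $K$ and then $n$ are sufficiently large, the following hold.*

*(i) The probability that $\mathcal A$ holds and the step fails is at most $Cy^{-3}$.*

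*(ii) If the step does not fail, then either it declares the correct sign, or it continues and $|t|\le a'\ell/2$, $|\theta-b'|\le a'$.*

**Proof:** On $\mathcal A$ we have $|\widetilde d|\ge1/2$. On the region of integration in (2.3) we also have

$$
f-\widetilde m=\tfrac12\widetilde d\,\operatorname{sign}(v-\gamma(u))+O(\ell+\eta).
$$

The integral of the first term over $v$ is $-\widetilde d\,[\gamma(u)-b\cdot u]$. Since $\gamma(u)=t+\theta\cdot u+O(\ell^2)$,

$$
Z_i=\zeta_i+O(\ell^2+a\ell\eta)+N_i/\widetilde d, \tag{A.1}
$$

where $N_i$ is centred Gaussian with variance at most $Ca/(n\ell^{q-1})$. These constants do not depend on $K$.

For both kinds of step, $\ell\le a'/K$. Also $\eta a/a'\le2\eta y^{1-\rho}\to0$, because $y\le1/\ell_*$. So the $O$-term is at most $a'\ell/8$. The probability in (i) is therefore at most

$$
C\exp\Big(-\frac{c\,n\,a'^2\ell^{q+1}}{a}\Big)=C\exp\Big(-\frac{cK\,y'^2(\ell/\ell_*)^{q+1}}{y}\Big).
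$$

This equals $Ce^{-cKy/4}$ for a short step and $Cy^{-cK}$ for a long one, which proves (i).

By the symmetry $u\mapsto-u$, $\zeta_0$ is an odd nondecreasing function of $t$. When $|t|\le2a\ell$ there is no truncation, so $\zeta_0=t$ and $\zeta_i=(\theta_i-b_i)\ell/2$. If the step stops, then $Z_0$, $\zeta_0$ and $t$ have the same sign. If it continues, then $|\zeta_0|\le a'\ell/2$, and hence $|t|\le a'\ell/2$. In that case $b+(2/\ell)(Z_1,\dots,Z_q)$ is within $a'/2$ of $\theta$. Its nearest point in $a'\mathbb Z^q$ is within $a'$ of $\theta$, and so within $2a$ of $b$. □

### Proof of Theorem 3.1

**Part One: upper bounds.** Put $t=\gamma-x$. The MISE of $\widehat f_1$ is $O(h+1/(nh))=O(n^{-1/2})$.

For $\widehat f_2$, let $\zeta=n^{-1/9}$. The noise in both averages is at most $\zeta/4$, except on an event whose contribution is smaller than any power of $n$. There are three regions.

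- If $|t|>h$, then $T_h$ is chosen, with mean squared error $O(n^{-2/3})$.
- If $g<|t|\le h$, then $T_g$ has mean squared error $O(n^{-1/3})$, on a set of length $O(h)$. The absolute bias of $T_h$ is at least $(h-|t|)/(2h)-Ch$. So $T_h$ is chosen only if $h-|t|\le C\zeta h$, and its error is then $O(\zeta)$. This contributes $O(h\zeta^3)$.
- The region $|t|\le g$ contributes $O(g)$.

Each contribution is $O(n^{-2/3})$.

For $\widehat f_3$, direct integration gives

$$
\int K_h^2=O(1/h),\qquad\int_0^hzK_h(z)\,dz=0,\qquad \int_{-\tau h}^{\tau h}K_h=G(\tau):=5\tau^{2/3}-4\tau\ge\tau^{2/3}
$$

for $0\le\tau\le1$, with $G(1)=1$. All three fits have variance $O(h^4)$.

If $|t|>h$, then $T$ and the one-sided fit pointing away from the jump have bias $O(h^2)$. The error of $\widehat f_3$ is at most the error of that fit plus twice the error of $T$. Its mean square is therefore $O(h^4)$.

Now let $|t|=\tau h\le h$. Then $\widehat f_\pm(x)$ estimate $f_\pm(x)$ with bias $O(h^2)$. Write $f=m+\frac12d\operatorname{sign}(\cdot-\gamma)$, where $m=(f_++f_-)/2$ and $d=f_+-f_-$. Expanding $m$ and $d$ at $x$ gives

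$$
E\Big\{T-\frac{\widehat f_++\widehat f_-}2\Big\}=-\frac{d(x)}2\operatorname{sign}(t)\,G(\tau)+O(h\tau^{2/3})+O(h^2).
$$

The rule chooses $\widehat f_+$ when the expression in braces has the sign of $\widehat f_+-\widehat f_-$. By Chebyshev's inequality it chooses the wrong side with probability at most

$$
\min(1,Ch^4\tau^{-4/3})=\min\{1,C(h^4/|t|)^{4/3}\}.
$$

The integral of this bound over $t$ is $O(h^4)$. Both candidates have bounded means, so the MISE is $O(h^4)=O(n^{-4/5})$.

**Part Two: lower bounds.** The bound $cn^{-4/5}$ holds for all estimators. Consider a rule with $k\le2$ and $r=1$, and let $R\ge cn^{-4/5}$ be its maximal MISE. We may assume that $nR^2$ is smaller than any prescribed constant, since otherwise there is nothing to prove.

For $s\in[0,1]$ put $H_s(z)=I[z\ge s]-I[x\ge s]$, so that $a+dH_s$ equals $a$ at $x$. Let $\varrho(s)$ be the mean squared error at $x$ under $a+dH_s$, integrated over $(a,d)\in[-5,5]\times[1,5]$.

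Average the MISE over the step functions in $\mathcal F$ with a jump in $[0,1]$, and over the constants in $[-1,1]$. By Markov's inequality there is an $x\in[1/3,2/3]$ such that

$$
\int_0^1\varrho(s)\,ds\le CR, \tag{A.2}
$$

and such that the average risk at $x$ under the constants is at most $CR$.

Let $w_0$ be the projection of the function $1$ on the span of the weights used at $x$. Comparing constants at distance $\min\{1,(\sqrt n\|w_0\|)^{-1}\}$ gives $\|w_0\|^{-2}\le CnR$. Put $w=w_0/\|w_0\|^2$. Let $w'$ be a unit vector of the span orthogonal to $w$, or $w'=0$ if there is none. Then $\int w=1$, $\int w'=0$ and $\|w\|^2\le CnR$.

With $U(s)=\langle w,H_s\rangle$ and $Q(s)=\langle w',H_s\rangle$, the rule observes

$$
\big(a+dU(s),\ dQ(s)\big)
$$

plus independent Gaussian errors. The second error has variance $1/n$ if $w'\ne0$.

We have $|Q(s)-Q(s')|\le|s-s'|^{1/2}$ and $U(x+)-U(x-)=1$. Exchanging left and right if necessary, assume that $U_0=U(x+)$ satisfies $|U_0|\ge1/2$. Let $\beta=10^{-3}$ and $h=c/(nR)$, so that $h\to0$. For $c$ small, the Cauchy–Schwarz inequality shows that $U$ is within $\beta$ of $U_0$ on $(x,x+2h)$ and within $\beta$ of $U_0-1$ on $(x-2h,x)$.

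In the two comparisons below, $(a,d)$ ranges over $[-1,1]\times[3/2,2]$. First, for $s\in(x,x+h)$, compare $(a,d)$ with $(a-\Delta U(s),d+\Delta)$, where

$$
\Delta=\min\big\{(4|U(s)|)^{-1},\ (\sqrt n|Q(s)|)^{-1}\big\}.
$$

The Kullback–Leibler divergence is at most $1/2$. Hence

$$
\varrho(s)\ge c\min\{1,\ U_0^2/(nQ(s)^2)\}. \tag{A.3}
$$

If $k=1$, then $Q=0$. So (A.2) gives $R\ge ch$, that is, $R\ge cn^{-1/2}$.

Let $k=2$. By (A.2), some $s_0\in(x,x+h)$ has $\varrho(s_0)\le CnR^2$. By (A.3), $|U_0/Q(s_0)|\le C/h$. The function

$$
D(s)=U_0\{Q(s)/Q(s_0)-1\}
$$

therefore varies by at most $\beta$ on intervals of length $g=ch^2\le h$. Also $D(s_0)=0$.

If $|D|<0.1$ on $[x,s_0]$, let $J=(x-g,x)$. Otherwise choose $s_1\in[x,s_0]$ with $|D(s_1)|=0.1$, and let $J=(s_1,s_1+g)$. Put $F=U-U_0-D=U-U_0Q/Q(s_0)$. In either case, for $s\in(s_0,s_0+g)$ and $s'\in J$,

$$
|F(s)|\le2\beta,\qquad 0.1-2\beta\le|F(s')|\le1.1+2\beta,\qquad \frac{Q(s)}{Q(s')}=\frac{U_0+D(s)}{U_0+D(s')}\in[0.8,1.3].
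$$

Define $d'=dQ(s)/Q(s')$ and $a'=a+dF(s)-d'F(s')$. The observations have the same law under $(a,d,s)$ and $(a',d',s')$. Moreover, $d'\in[1,5]$ and $0.1\le|a'-a|\le3$, and the Jacobian of this change of variables lies in $[0.8,1.3]$. Thus $\varrho(s)+\varrho(s')\ge c$. By (A.2), $R\ge cg\ge c(nR)^{-2}$, so $R\ge cn^{-2/3}$. □

### Proof of Theorem 3.2

Define $\bar y_1=1/\ell_*$ and $\bar y_{j+1}=(\bar y_j/\kappa)^\rho$. By induction,

$$
n\kappa(\ell_*\bar y_{j+1})^{p+2}=\ell_*\bar y_j,\qquad \delta_n\bar y_{r+1}^2=\psi. \tag{A.4}
$$

The first two parts prove the lower bounds and the last two prove the upper bounds.

**Part One: a random edge with one scale per round.** Let $\beta_j=2^{j-r-2}$ for $1\le j\le r+1$, so that $\sum\beta_j<1$. Take lengths $\ell_j\le1$ such that

$$
\ell_{j+1}\le\beta_j\ell_j/(8q),\qquad j=1,\dots,r. \tag{A.5}
$$

At level $j$, tile $\mathbb R^q$ by cubes of side $\ell_j$, with a uniform random shift. Give each cube a smooth cutoff $0\le\chi\le1$ supported inside it. We take $\chi=1$ at distance at least $\beta_j\ell_j/(8q)$ from the boundary, with derivatives of order $i=1,2$ of size $O((\beta_j\ell_j)^{-i})$. To the cube with centre $u_c$ attach the function

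$$
A_j\{\ell_j\xi+\theta\cdot(u-u_c)\}\chi(u)\quad(j\le r),\qquad\qquad \sigma c_0\ell_{r+1}^2\chi(u)\quad(j=r+1).
$$

Here $A_j=c_0\beta_j^3\ell_j$, the pair $(\xi,\theta)$ is uniform on $[-1,1]^p$, and $\sigma$ is a random sign. Let $\gamma$ be the sum of all these functions and of a constant $U$ that is uniform on $[-1,2]$. All random choices are independent.

For $c_0$ small, level $j$ is bounded by $\beta_j\ell_j^2/2$, and its derivatives of orders one and two are bounded by $\beta_j$. Hence $f=I[v\ge\gamma(u)]$ belongs to $\mathcal F$.

Fix $x=(u_0,v_0)\in[0,1]^p$. From now on $\xi_j,\theta_j,\chi_j$ and $\sigma$ refer to the cubes containing $u_0$. Let $U'$ be $\gamma(u_0)$ without the last level. Let $\mathcal E$ be the event that

- $u_0$ is at distance at least $\beta_j\ell_j/(4q)$ from the boundary of its cube, at every level $j$; and
- $|U'-v_0|<c_0\ell_{r+1}^2$.

The first condition has probability at least $1/2$. Given the shifts and the coefficients, $U'$ has density $1/3$ on the range allowed by the second. Thus $P(\mathcal E)\ge c_0\ell_{r+1}^2/3$. Given $\mathcal E$, the coefficients keep their law and are independent of $U'$, and $f(x)=I[\sigma=-1]$. We work conditionally on $\mathcal E$.

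Rewrite the term of level $j\le r$ as

$$
A_j\ell_j\xi_j'\chi_j(u)+A_j\theta_j\cdot(u-u_0)\chi_j(u),\qquad \xi_j'=\xi_j+\theta_j\cdot(u_0-u_c)/\ell_j.
$$

Use $U'$ and the $\xi_j'$ as parameters in place of $U$ and the $\xi_j$. Let $\gamma^{[j]}$ be $\gamma$ with $\theta_{j+1},\dots,\theta_r$ and $\sigma$ set to zero, and let $\gamma^{[r+1]}=\gamma$. Put $f^{[j]}=I[v\ge\gamma^{[j]}(u)]$. We shall use three facts.

(a) For $1\le j<i\le r+1$, the difference $\gamma^{[i]}-\gamma^{[j]}$ does not involve $\theta_j$. For $c_0$ small it is bounded by $\ell_{j+1}^2$, and it vanishes unless $|u-u_0|\le\ell_{j+1}$. On that cube $\chi_j=1$ by (A.5), so $\gamma^{[j]}=\gamma^{[j-1]}+A_j\theta_j\cdot(u-u_0)$ there.

(b) The density of $(\xi_j',\theta_j)$ is at most $p$ times the uniform density on $[-p,p]\times[-1,1]^q$. When bounding a nonnegative expectation, we may therefore take one $\theta_j$ uniform and independent of all other parameters, at the cost of a factor $p$.

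(c) Suppose that the joint law of $\sigma$ and the values seen by a rule at $x$ is within total variation $1/4$ of a law under which $\sigma$ is a random sign independent of these values. Then $|\widehat f(x)-f(x)|\ge1/2$ with conditional probability at least $1/4$. If this holds for every $x$, the maximal MISE is at least $c\ell_{r+1}^2$.

Use only the last level, with side $c\ell_*$. Changing $\sigma$ then changes $f$ by an arbitrarily small multiple of $1/n$ in squared norm. By (c), applied to the whole data set, every estimator has maximal MISE at least $c\delta_n$. We may therefore assume below that $\bar y_{r+1}\ge128q$.

**Part Two: each round learns only one scale.** Let $\mathbf P$ be the joint law of the parameters and the values seen at $x$. Let $\mathbf Q$ be the law obtained when the vector of round $j$ is drawn with mean $P_{V_j}f^{[j]}$ instead of $P_{V_j}f$.

Under $\mathbf Q$ the values are independent of $\sigma$. Also, $V_j$ is a function of $\gamma^{[0]},\dots,\gamma^{[j-1]}$ and of independent noise, so it does not involve $\theta_j$. By (a) and (b), Lemma A.1 applies to $f-f^{[j]}$ with $A=A_j$, $\ell=\ell_{j+1}$ and $\delta=\ell_{j+1}^2$. The chain rule for the Kullback–Leibler divergence gives

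$$
\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)=\frac n2\sum_{j=1}^rE_{\mathbf Q}\|P_{V_j}(f-f^{[j]})\|^2\le C\sum_{j=1}^r\frac{n\kappa\,\ell_{j+1}^{p+2}}{\beta_j^3\,\ell_j}\,\Lambda_j. \tag{A.6}
$$

Here $\Lambda_j=1$ for $p\ge3$, and $\Lambda_j=\log\{e+\ell_j/(\kappa\ell_{j+1})\}$ for $p=2$.

Choose $\ell_1=1$ and $\ell_j=\epsilon\beta_j^2\ell_*\bar y_j$ for $j\ge2$, where $0<\epsilon\le1$. Then $\ell_{r+1}^2=\epsilon^2\psi/16$. Condition (A.5) holds because

$$
\ell_j/\ell_{j+1}\ge\bar y_{j+1}/4\ge(128q)^{4^{r-j}}/4 .
$$

By Pinsker's inequality and (c), it suffices to make (A.6) at most $1/8$. By (A.4), its first term is at most $C\epsilon^4\beta_1^5\Lambda_1$, and its $j$th term is at most $C\epsilon^3\beta_j^3\Lambda_j$ for $j\ge2$.

If $p\ge3$, a small constant $\epsilon$ suffices, and $R_n(k,r)\ge c\psi$.

If $p=2$, then $\Lambda_1\le C\log\{e\bar y_2/(\epsilon\beta_1)\}$, and $\Lambda_j\le C\log(e\bar y_{j+1})$ for $j\ge2$. Since $\kappa\bar y_j\le(\kappa\bar y_{j+1})^4$, we have

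$$
\log(e\bar y_{j+1})\le4^{r-j}\lambda\le\beta_j^{-2}\lambda .
$$

So (A.6) is at most $C\epsilon^3\lambda$. The choice $\epsilon=c\lambda^{-1/3}$ gives $R_n(k,r)\ge c\psi/\lambda$. When $r=1$, (A.6) is at most $C\epsilon^4\log(e\Gamma/\epsilon)$. The choice $\epsilon=c\{\log(e\Gamma)\}^{-1/4}$ then gives the lower bound in (i).

**Part Three: the upper bound in (ii).** We return to the notation of Section 2.3. The box of $\widehat f_+$ lies above the edge if $t\le0$, and the box of $\widehat f_-$ lies below it if $t>0$. If $|t|>H$, both boxes lie on the same side as $x$. Both fits have bounded means and variances $O(h^4)$, and $h^4\le\delta_n$. Therefore

$$
E(\widehat f(x)-f(x))^2\le C\delta_n+C\,I[|t|\le H]\,P(\text{wrong sign}). \tag{A.7}
$$

As the last coordinate of $x$ varies, $t$ varies at unit speed. It suffices to bound the last probability by a function of $t$ alone and to integrate.

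The successive values of $y$ are nonrandom, and each step at least halves $y$. Suppose a step is reached with no earlier failure. By Lemma A.2(ii), its slope is one of the at most $3^q$ points of $a\mathbb Z^q$ within $a$ of $\theta$. Also $|t|\le a^2=K^2\delta_ny^2$. Both statements hold for the first step too.

Apply Lemma A.2(i) with a union bound over these slopes; no independence between steps is needed. If $y_{\rm end}$ is the last value of $y$, then for $|t|\le H$,

$$
P(\text{wrong sign})\le\frac Cn+C\sum_{\rm steps}y^{-3}I[|t|\le K^2\delta_ny^2]+I[|t|\le K^2\delta_ny_{\rm end}^2]. \tag{A.8}
$$

Since $\sum_{\rm steps}1/y\le1/2$, the MISE is $O(\delta_n+\delta_ny_{\rm end}^2)$.

If $y_{\rm end}<4$ we are done. Otherwise all rounds are completed. Let $y_j$ be the value of $y$ at the start of round $j$, let $y_{r+1}=y_{\rm end}$, and put $s_j=2^{-M}y_j\ge4$. Then $y_1\le\bar y_1$ and

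$$
y_{j+1}/\bar y_{j+1}\le\{C(y_j/\bar y_j)\log s_j\}^\rho .
$$

Put $\mu=\log(\kappa y_{r+1})\ge1$. From $\kappa y_j\le\kappa^2s_j\le(\kappa y_{j+1})^{p+2}$ we get $\log s_j\le(p+2)^{r+1-j}\mu$. Hence

$$
\frac{y_{r+1}}{\bar y_{r+1}}\le\prod_{i=1}^r\{C(p+2)^i\mu\}^{\rho^i}\le C\mu^{1/(p+1)}.
$$

Taking logarithms shows that $\mu\le C\lambda$. By (A.4), $\delta_ny_{r+1}^2\le C\lambda\psi$.

**Part Four: the upper bound in (i).** The short steps contribute $O(\delta_n)$, as in (A.8), and so does stopping at $y<4$. Suppose that $\mathcal A$ holds and the final test is reached without failure. Then

$$
4\le y\le C\bar y_1/\kappa,\qquad |t|\le a\ell_*/2,\qquad|\theta-b|\le a,
$$

and again there are at most $3^q$ possible slopes. If the test statistic equals $t$ up to a bias and a standard deviation of order $s$, it errs with probability at most $\min(1,Cs^2/t^2)$. It then contributes $O(s)$ to the MISE.

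For $p\ge3$ there is no truncation, so $\zeta_0=t$. We have $a/(n\ell^{q-1})=K\ell^4$ and $a\eta=o(\ell)$. By (A.1) we may take $s=\ell^2=\delta_ny^{2\rho}\le C\psi$.

For $p=2$ we have $|\gamma(u)-bu|\le2a|u|$ on $\ell_*\le|u|\le\ell$. So the edge stays inside the region in (2.6). The weight $4/(|u|\log y)$ is a symmetric probability density on this range of $u$. The calculation leading to (A.1) gives

$$
Z=t+O(\ell^2+a\ell\eta)+N/\widetilde d,\qquad \operatorname{Var}N\le\frac{Ca}{n\log y}\le\frac{C\delta_n^2\,y}{\log y},
$$

with $N$ centred Gaussian. The bias is $O(\delta_ny^{1/4})$, because $y^{7/8}\eta\to0$. So we may take $s=\delta_n(y/\log y)^{1/2}$. Since $y\le C\Gamma^2$, this is $O(\delta_n\Gamma/\sqrt{\log(e\Gamma)})$. □

### Proof of Theorem 4.1

**Part One: lower bound.** Use the random edge of the preceding proof, conditionally on $\mathcal E$, with

$$
\ell_j=N^{-\alpha_{j-1}/2},\qquad N=C_1nB^2\log n,\qquad\alpha_0=0 .
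$$

Then $\ell_{j+1}^{p+2}=\ell_j/N$, and (A.5) holds for large $n$. We use twice the fact that $\sum_iI(Z_i;T)\le\log|G|$ when the $Z_i$ are independent and $T$ takes values in a finite set $G$. Here $I(\cdot\,;\cdot)$ is mutual information. This device is standard in communication complexity; see Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

Let $\phi_0$ and $\phi_1$ be the $N(0,1)$ and $N(1,1)$ densities. For each $i$, draw $Y_i^0\sim\phi_0$ and $Y_i^1\sim\phi_1$ from a maximal coupling. For every black and white image $f$, set $Y_i=Y_i^{f(X_i)}$.

Call observation $i$ *neutral* if $Y_i^0=Y_i^1$. This has probability $\pi_0=\int\min(\phi_0,\phi_1)$. Let $\mathcal N$ consist of the parameters of the edge, the set of neutral indices, and $(X_i,Y_i^0,Y_i^1)$ for the other indices. Given $\mathcal N$, the neutral observations are independent, with a common law $\nu$ whose density is proportional to $\min(\phi_0,\phi_1)(y)$.

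From the neutral observations form $J=\lceil64r^2B\rceil$ disjoint blocks of size $m=\lfloor\pi_0n/(2J)\rfloor$. This is possible except on an $\mathcal N$-measurable event of probability $o(1)$. Let $\mathcal R$ be the first block.

Let $T_j^{[i]}$ be the list of totals in the first $j$ rounds when the image is $f^{[i]}$. Let $\Delta_j$ be the expected total variation distance between the conditional laws of $T_j^{[j]}$ and $T_j^{[j+1]}$ given $\mathcal N$, with $\Delta_0=0$. The list $T_r^{[r]}$ is independent of $\sigma$. By (c) it suffices to prove that $\Delta_r\le1/4$.

A possible list $\mathbf t=(t_1,\dots,t_j)$ determines the functions $g=(g_1,\dots,g_j)$, through its first $j-1$ entries. The rule produces $\mathbf t$ exactly when the total of this $g$ over the sample equals $\mathbf t$. For each of the at most $2^B$ possible $g$, define:

- $S_g$, the total of $g$ over $\mathcal R$, and its probability mass function $\mu_g$;
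- $D_g$, the total of $g$ under $f^{[j+1]}$ minus its total under $f^{[j]}$. This is $\mathcal N$-measurable.

Given everything except $\mathcal R$, the probabilities of $\mathbf t$ under the two images are $\mu_g(s)$ and $\mu_g(s-D_g)$. Here $s$ is $\mathbf t$ minus the total outside $\mathcal R$ under $f^{[j]}$. By convexity of total variation,

$$
\Delta_j\le E\Big(1-\frac{\mu_g(S_g-D_g)}{\mu_g(S_g)}\Big)_++o(1),\qquad g\text{ determined by }T_{j-1}^{[j]}. \tag{A.9}
$$

The integrand is a function of $(\mathcal N,T_{j-1}^{[j]},\mathcal R)$ with values in $[0,1]$.

Given $\mathcal N$, the blocks are independent and play symmetric roles. So $I(\mathcal R;T_{j-1}^{[j]}\mid\mathcal N)\le B/J$. By Pinsker's inequality we may replace $\mathcal R$ in (A.9) by an independent copy, at a cost of at most $1/(8r)$. Averaging over that copy gives $d_g(D_g)$, where $d_g(s)$ is the total variation distance between $\mu_g$ and its translate by $s$. Next we may replace $T_{j-1}^{[j]}$ by $T_{j-1}^{[j-1]}$, at a cost of $\Delta_{j-1}$. Thus

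$$
\Delta_j\le\Delta_{j-1}+\frac1{8r}+E\,d_g(D_g)+o(1),\qquad g\text{ determined by }T_{j-1}^{[j-1]}. \tag{A.10}
$$

Now $g$ no longer involves $\theta_j$.

Let $\tau_g(z,y)$ be the total variation distance between $\mu_g$ translated by $g(z,y)$ and the law of the total of $g$ over $m+1$ neutral observations. Each of these $m+1$ observations has information at most $B/m$ about their total. Pinsker's inequality gives

$$
\int\tau_g^2\,d\nu\le B/m. \tag{A.11}
$$

The function $d_g$ is symmetric and subadditive. Therefore

$$
d_g(D_g)\le\sum_{a=0}^1\sum_{i=1}^nI[f^{[j]}(X_i)\ne f^{[j+1]}(X_i)]\,\tau_g(X_i,Y_i^a).
$$

Apply (b) and integrate over $\theta_j$. With $\delta=\ell_{j+1}^2$, fact (a) bounds the mean of the indicator by $\pi(X_i)$, where

$$
\pi(u,v)=I[|u-u_0|\le\ell_{j+1}]\ P_{\theta_j}\big(|v-\gamma^{[j-1]}(u)-A_j\theta_j\cdot(u-u_0)|\le\delta\big).
$$

We have $\int\pi\,dv\le2\delta$ and $\pi\le\min\{1,\delta/(A_j|u-u_0|)\}$. So

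$$
\int\pi^2\le C\delta^2\ell_{j+1}^{q-1}A_j^{-1}\log n\le C(\log n)/N .
$$

Put $W_a=\phi_a/\min(\phi_0,\phi_1)\ge1$, and note that $EW_a(Y_1^a)<\infty$. The Cauchy–Schwarz inequality gives

$$
E\sum_i\pi(X_i)\tau_g(X_i,Y_i^a)\le\Big(\frac{Cn\log n}{N}\Big)^{1/2}\Big(E\max_g\sum_i\frac{\tau_g^2(X_i,Y_i^a)}{W_a(Y_i^a)}\Big)^{1/2}.
$$

For fixed $g$, the terms of the last sum are independent and lie in $[0,1]$. By (A.11) their means are at most $B/m$. The exponential of the sum therefore has mean at most $e^{2nB/m}$. It follows that the expected maximum is at most $B+2nB/m\le CB^2$.

Hence $E\,d_g(D_g)\le CC_1^{-1/2}$. For $C_1$ and $n$ large, (A.10) yields $\Delta_r\le1/4$. By (c), the maximal MISE is at least $cN^{-\alpha_r}$.

**Part Two: upper bound.** Run the procedure of Section 2.3 with $k=k_0$, keeping the long step also when $r=1$. Replace each $\int w\,dY$ by $3^pn^{-1}\sum_iw(X_i)Y_i$. This has the same mean, and its variance is $O(\|w\|^2/n)$.

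Suppose that $|w|\le\bar w$ and that $w$ is supported on a set of volume $V$. By Bernstein's inequality, a deviation larger than $s\bar wV$ has probability at most $2e^{-cnVs^2}$ for $0<s\le1$. Taking $s\asymp\eta$ gives the same bound on $P(\mathcal A^c)$ as before. Taking $s\asymp a'/a$ gives the same bound as in Lemma A.2(i). Part Three of the preceding proof uses no other property of the noise, so it gives maximal MISE $O(n^{-\alpha_r}\log n)$.

Finally, truncate each $Y_i$ at $\pm n$ and round each summand to a multiple of $n^{-3}$. Outside an event of exponentially small probability, each total changes by at most $n^{-2}$. This is negligible, because all tolerances used for the totals are at least $c/n$. The rounded totals are bounded by a power of $n$, and there are at most $rk_0$ of them. So $B=O(\log n)$ bits suffice. □
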